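# How Many Poisons Does It Take? Tight Bounds on Poisoning Amplification in Privacy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inserting a few records into a training set can make membership inference much easier. Attacks of this kind are well documented, but little is known about their limits when training is not differentially private. We study the games that lie between membership inference, where the adversary chooses none of the other records, and differential privacy distinguishability, where it chooses all of them. Suppose that an algorithm trained on $n$ records holds chosen-challenge membership advantage to $\alpha$ under every data distribution. We show that (1) the largest possible advantage with $k\le\Lambda=\min\{\ln(1/\alpha),n-1\}$ poisons is $\alpha\cdot\Theta(\Lambda/k)^k$, (2) on large datasets, one poison multiplies the advantage by $(4+o(1))\ln(1/\alpha)$ in the worst case, and (3) replicated poisons have a sharp threshold at $\frac12\ln(1/\alpha)$ copies, where the worst-case advantage passes from $o(1)$ to $1-o(1)$.

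## I. Introduction

Salem et al. [1] organize the privacy risks of machine learning as games, and relate five of them by reductions and separations. They also record the poisoning game of Tramèr et al. [2], but do not place it among these relations. With no poisons, this game is a form of membership inference (MI). When every other record is a poison, it is differential privacy distinguishability (DPD). Since MI and DPD are separated [1], resilience is lost somewhere in between. We ask how much is lost with each poison.

If MI resilience holds for only one data distribution, a single poison can destroy it. We therefore assume that it holds for all distributions, or at least for slight contaminations of the true one. Two answers then look plausible.

First, a contaminated distribution produces any $k$ given poisons with probability about $e^{-k}$, which suggests that each poison is worth a constant factor. Second, the advantage is a polynomial of degree $n-1$ in the distribution, so Markov's polynomial inequality suggests a factor of order $n$. Neither is the right answer on large datasets. The factor is logarithmic in $1/\alpha$, and does not depend on the dataset size, the domain or the model.

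Concretely,

- We define a chain of games from MI to DPD (Sections II and III).
- We give a *reduction* from $k$ poisons to none, and an attack that matches it up to a constant factor per poison. The reduction extends to average-case MI and to property inference (Section IV).
- In a *case study* of replicated poisons, the form used in [2], we find the exact leading constants, exponent and threshold (Section V).

**Table I.** Worst-case advantage as $\alpha\to0$, where $L=\ln(1/\alpha)$ and $n/L\to\infty$.

| Poisons | Advantage | Result |
|---|---|---|
| One | $(4+o(1))\,\alpha L$ | Theorem 6 |
| $k\le L$, arbitrary | $\alpha\cdot\Theta(L/k)^k$ | Theorem 1 |
| At most $L/4$, arbitrary | at most $\alpha^{0.03}$ | Corollary 8 |
| $\kappa L$ copies, $\kappa<1/2$ | $\alpha^{E(\kappa)+o(1)}$, with $E(\kappa)>0$ explicit | Theorem 7 |
| $\kappa L$ copies, $\kappa>1/2$ | $1-o(1)$ | Theorem 7 |

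**Scope.** Adversaries are white-box and computationally unbounded. Upper bounds hold for every training algorithm. Lower bounds use algorithms built for the purpose, and show that no better generic reduction exists.

## II. Anatomy of a Poisoning Game

**Training.** A randomized algorithm $\mathcal T$ maps a multiset of $n\ge2$ records from a countable domain to a model. This covers order-dependent algorithms whose input is shuffled. One record is the challenge. The other $m=n-1$ form the *background*.

**Selecting poisons.** Poisons are fixed before the honest records are sampled. They are either chosen one by one, or drawn independently from a distribution $Q$ that the adversary names. A point mass $Q$ gives *replicated* poisons.

**Selecting distributions.** An *$s$-contamination* of $\mathcal D$ is a distribution $(1-s')\mathcal D+s'Q$ with $0\le s'\le\min\{s,1\}$ and $Q$ arbitrary.

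**Measuring success.** The advantage of an adversary that guesses a uniform bit $b$ is $2\Pr[\tilde b=b]-1$.

**Notation.** Throughout, $0<\alpha<1$ and $L=\ln(1/\alpha)$. We write $(m)_k=m(m-1)\cdots(m-k+1)$ and $\omega_k=(m)_k/m^k$. For $k\le m$,
$$0\le-\ln\omega_k\le m\int_0^{k/m}-\ln(1-s)\,ds\le k^2/m.\tag{1}$$

## III. Game-based Formalization

> **Game $\mathsf{Pois}_k$.** Input: $\mathcal T,\mathcal D,n$, and procedures $\mathcal A',\mathcal A$ with shared state.
>
> 1. $P,z_0,z_1\gets\mathcal A'(\mathcal T,\mathcal D,n)$, with $|P|=k$
> 2. $S\sim\mathcal D^{m-k}$ and $b\sim\{0,1\}$
> 3. $\theta\gets\mathcal T(S\cup P\cup\{z_b\})$
> 4. $\tilde b\gets\mathcal A(\mathcal T,\mathcal D,n,\theta)$
>
> In the variant $\mathsf{Pois}_k^{\mathrm{iid}}$, $\mathcal A'$ returns a distribution $Q$ in place of $P$, and the challenger privately draws $P\sim Q^k$.

This is a white-box version of $\mathsf{MI}^{\mathsf{Pois}}$ [1, 2] with a fixed dataset size. Game $\mathsf{Pois}_m$ is $\mathsf{DPD}$. By the triangle inequality, the optimal advantage in $\mathsf{Pois}_0$ is within a factor of two of that in the chosen-challenge game $\mathsf{MI}^{\mathsf{Adv}}$ of [1].

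Let $\mathsf{Adv}_k(\mathcal T,\mathcal D)$ be the optimal advantage in $\mathsf{Pois}_k$, and let $\mathsf{Adv}_k(\mathcal T)$ be its supremum over $\mathcal D$.

**Definition.** The *worst-case poisoned advantage* is
$$W_k(\alpha,n)=\sup\{\mathsf{Adv}_k(\mathcal T):\mathsf{Adv}_0(\mathcal T)\le\alpha\}.$$
We define $W_k^{\mathrm{iid}}$ likewise from $\mathsf{Pois}^{\mathrm{iid}}_k$. Thus $W_k^{\mathrm{iid}}\le W_k$, with equality when $k=1$.

**The bias of an adversary.** By averaging, we may fix the coins of $\mathcal A'$. This fixes $z_0,z_1$ and the guessing rule. For a background $X$, put
$$g(X)=\Pr[\tilde b=0\mid X,b=0]-\Pr[\tilde b=0\mid X,b=1].$$
This is a symmetric function of $m$ records with values in $[-1,1]$. We extend it multilinearly to finite complex measures, and use exponents for repeated arguments.

The advantage with poisons $y_1,\dots,y_k$ is $g(y_1,\dots,y_k,\mathcal D^{m-k})$. In the i.i.d. variant it is $g(Q^k,\mathcal D^{m-k})$. The same rule, or its negation, can be played in $\mathsf{Pois}_0$ under any distribution $\mathcal D'$. Hence
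$$|g(\mathcal D'^{\,m})|\le\mathsf{Adv}_0(\mathcal T,\mathcal D').\tag{2}$$

**Counting pipelines.** Given $f_0,\dots,f_n\in[0,1]$, the *counting pipeline* on the domain $\{0,1\}$ outputs one bit. That bit is 1 with probability $f_j$ when the dataset has $j$ ones. Then
$$\mathsf{Adv}_0(\mathcal T)=\max_{0\le p\le1}\big|\mathbb E_{J\sim\mathrm{Bin}(m,p)}[f_{J+1}-f_J]\big|.\tag{3}$$
When all honest records are 0, inserting $k$ copies of 1 gives advantage $|f_{k+1}-f_k|$. On a larger domain, one can read 1 as the target record and 0 as any other record.

## IV. Relations and Proofs

The proofs for this section are in the Appendix.

### A. Reductions

**Theorem 1.** *Let $\Lambda=\min\{L,m\}$. For $1\le k\le\Lambda$,*
$$\alpha\Big(\frac{\Lambda}{64k}\Big)^k\le W_k^{\mathrm{iid}}(\alpha,n)\le W_k(\alpha,n)\le\alpha\Big(\frac{33\Lambda}{k}\Big)^k.$$

So even one poison rules out a reduction with an absolute constant. However, if $\alpha$ is inverse polynomial in $n$, a constant number of poisons costs only a polylogarithmic factor.

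Resilience under every distribution is more than the reduction needs. It suffices to tolerate about $L$ contaminating records in expectation.

**Theorem 2.** *Let $1\le k\le\min\{L,m\}$. If $\mathsf{Adv}_0(\mathcal T,\mathcal D')\le\alpha$ for every $(L/m)$-contamination $\mathcal D'$ of $\mathcal D$, then*
$$\mathsf{Adv}_k(\mathcal T,\mathcal D)\le\alpha\,e^{k^2/m}(18L/k)^k.$$
*If $\mathsf{Adv}_0(\mathcal T)\le\alpha$, then 18 can be replaced by 12.*

### B. Other Adversary Goals

In the basic game $\mathsf{MI}$, the challenger draws $z_0,z_1\sim\mathcal D$ and reveals $z_0$ with the model. In property inference, the adversary guesses whether the data came from $\mathcal D_0$ or $\mathcal D_1$. In the poisoned versions, $k$ records chosen at the start replace $k$ honest records other than the challenge.

**Corollary 3.** *Let $1\le k\le L\le m/2$. The advantage with $k$ poisons is at most $\alpha e^{k^2/m}(18L/k)^k$ in each of the following cases.*

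1. *The game is $\mathsf{MI}$, and its unpoisoned advantage is at most $\alpha/4$ under every $(L/m)$-contamination of $\mathcal D$.*
2. *The game is property inference, and its unpoisoned advantage is at most $\alpha$ for every pair $(1-s)\mathcal D_0+sQ$, $(1-s)\mathcal D_1+sQ$ with $s\le L/n$.*

Reconstruction behaves differently. It is measured by a success probability, and for probabilities the constant-factor argument from the introduction is valid.

**Proposition 4.** *Fix a prior on the target, a loss and an error bound. Suppose that reconstruction in $\mathsf{RC}^{\mathsf{Ran}}$ [1] succeeds with probability at most $\gamma$ under every background distribution. Then with $k\le m$ poisons it succeeds with probability at most $e^k\gamma$.*

The logarithm in Theorem 1 therefore comes from cancellation. A bias can change sign with the number of poisons present, so that it nearly vanishes when that number is random.

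### C. Separation Results

We need both resilience under contamination and poisons that are fixed in advance.

**Theorem 5.** *Let $m\ge2$.*

1. *There are $\mathcal T,\mathcal D$ with $\mathsf{Adv}_0(\mathcal T,\mathcal D)=0$ and $\mathsf{Adv}_1(\mathcal T,\mathcal D)=1$.*
2. *For every $\varepsilon>0$, there is a $\mathcal T$ with $\mathsf{Adv}_0(\mathcal T)\le m!/(m-1)^{m-1}=e^{-(1-o(1))n}$ for which, under some $\mathcal D$, one poison chosen after seeing $S$ gives advantage at least $1-\varepsilon$.*

## V. Case Study: Replicated Poisons

The targeted attack of [2] inserts copies of one mislabeled record. For such attacks, and for all i.i.d. poisons, we can close the gap in Theorem 1. In this section all limits are taken as $\alpha\to0$ with $n/L\to\infty$. Every lower bound is attained by replicated poisons.

**Theorem 6.** *For fixed $k\ge1$,*
$$W_k^{\mathrm{iid}}(\alpha,n)=(1+o(1))\,\frac{\alpha\,(4L)^k}{1\cdot3\cdots(2k-1)}.$$

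**Theorem 7.** *Suppose that $k/L\to\kappa\in(0,\infty)$.*

1. *If $\kappa<1/2$, then $W_k^{\mathrm{iid}}(\alpha,n)=\alpha^{E(\kappa)+o(1)}$, where*
$$E(\kappa)=v-(1-v^2)\operatorname{artanh}v>0,\qquad v=\sqrt{1-2\kappa}.$$
2. *If $\kappa>1/2$, then $W_k^{\mathrm{iid}}(\alpha,n)\to1$.*

The proofs use Lemmas A and D from the Appendix and share the following setup.

**Setup for the upper bounds.** Fix $\mathcal T$ with $\mathsf{Adv}_0(\mathcal T)\le\alpha$, a distribution $\mathcal D$, and an adversary. Put $c_j=\omega_j\,g(Q^j,\mathcal D^{m-j})$, so that $|c_j|\le1$ and the advantage is $c_k/\omega_k$. Define
$$\varphi(t)=e^{-t}g\big((\mathcal D+tQ/m)^m\big)=e^{-t}\sum_{j=0}^m c_j\frac{t^j}{j!}.$$
For $t\ge0$, the measure $\mathcal D+tQ/m$ is $1+t/m$ times a distribution. So (2) gives $|\varphi(t)|\le\alpha$.

**Setup for the lower bounds.** Fix a small $\varepsilon>0$, and apply Lemma D with
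$$M=m-\lceil m/L\rceil,\qquad d=\big\lfloor\sqrt{2(1-\varepsilon)LM}\big\rfloor.$$
In the notation of that lemma, $\xi=(2-2\varepsilon+o(1))L$, $K=(1-\varepsilon+o(1))L$ and $\gamma\ge1/L$. Its hypotheses therefore hold eventually. For $k=O(L)$ we also have $(M)_k/(m)_k=(1-o(1))^k$.

*Proof of Theorem 6.* For $z=x+iy$ we have $|\varphi(z^2)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2y^2}$. By Lemma A, the function $F(w)=\varphi(w^2/(8L))/\alpha$ satisfies
$$|F(w)|\le e^{|\operatorname{Im}w|}\qquad\text{for }|\operatorname{Im}w|\le2L.$$
By Montel's theorem, any sequence of such functions with $L\to\infty$ has a subsequence that converges locally uniformly. The limit is entire and is bounded by $e^{|\operatorname{Im}w|}$. Bernstein's inequality [12, Ch. 11] says that every derivative of such a function is bounded by 1 on the real line. Hence, for fixed $i$ and uniformly over algorithms and adversaries,
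$$|\varphi^{(i)}(0)|\le(1+o(1))\,\alpha(8L)^i\,\frac{i!}{(2i)!}.$$
Now $c_k=\sum_{i\le k}\binom ki\varphi^{(i)}(0)$. The bound for $i=k$ dominates the others and equals the claimed value.

For the lower bound, (6) gives $r_j=(1+o(1))\xi/(j+\frac12)$ for each fixed $j$. The pipeline of Lemma D thus has poisoned advantage $(1+o(1))\alpha\prod_{j<k}2\xi/(2j+1)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 7, part 1.* The upper bound adapts the three-lines argument of Polyanskiy, Suresh and Wu [8]. Put $u=w/(1+w)$ and
$$G(w)=(1+w)^{-2}\sum_jc_ju^j.$$
For $\operatorname{Re}w>-\frac12$ we have $1-|u|^2=(1+2\operatorname{Re}w)/|1+w|^2$. Since $|\sum_jc_ju^j|\le2/(1-|u|^2)$, this gives
$$|G(w)|\le\frac1{\operatorname{Re}w+1/2}.$$
For $\operatorname{Re}w>0$, termwise integration gives $\int_0^\infty e^{-t/w}\varphi(t)\,dt=u\sum_jc_ju^j$. The integral has modulus at most $\alpha|w|^2/\operatorname{Re}w$. As $|w|\le|1+w|$, we obtain
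$$|G(w)|\le\frac{\alpha}{\operatorname{Re}w}.$$
On the strip $\frac1L-\frac12\le\operatorname{Re}w\le\frac1L$, the three-lines theorem now gives $|G(w)|\le e^2L\,\alpha^{1+2\operatorname{Re}w}$. To the right of the strip, $|G|\le L\alpha$.

On the circle $|u|=r:=(1-v)/(1+v)$ we have $1+2\operatorname{Re}w\ge v$ and $|1+w|\le1/(1-r)$. For large $L$, Cauchy's estimate therefore yields
$$|c_k|\le e^2L(1-r)^{-2}\alpha^vr^{-k}=\alpha^{v-2\kappa\operatorname{artanh}v+o(1)}.$$
By (1), $\omega_k=\alpha^{o(1)}$. This proves the upper bound.

For the lower bound take $\varepsilon<1-2\kappa$, so that eventually $4k+2\le\xi$. By Lemma D,
$$\ln\frac{W_k^{\mathrm{iid}}}{\alpha}\ge\sum_{j<k}2\operatorname{arcosh}\sqrt{\frac{\xi}{4j+2}}-o(L)\ge L\int_0^\kappa2\operatorname{arcosh}\sqrt{\frac{1-\varepsilon}{2t}}\,dt-o(L).$$
The second step uses that the summand decreases in $j$. As $\varepsilon\to0$, the integral tends to $2\kappa\operatorname{artanh}v+1-v=1-E(\kappa)$. ∎

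*Proof of Theorem 7, part 2.* We start from a pipeline that reveals the parity of the count when the count is near $k$. We then remove the components that are visible under i.i.d. data.

On vectors indexed by $\{0,\dots,n\}$, define the symmetric operator
$$(Hf)_j=(j+1)(n-j)(f_j-f_{j+1})+j(n-j+1)(f_j-f_{j-1}).$$
We use the Hahn polynomials with both parameters zero [13, §9.5]:
$$h_d(j)=\sum_{i\le d}(-1)^i\binom di\binom{d+i}i\frac{(j)_i}{(n)_i},\qquad0\le d\le n.$$
They form an orthogonal basis, satisfy $Hh_d=d(d+1)h_d$, and have
$$\|h_d\|_2^{-2}=\frac{2d+1}{n+1}\prod_{i=1}^d\frac{n+1-i}{n+1+i}\le\frac{2d+1}{n+1}\,e^{-d(d+1)/(n+1)}.\tag{4}$$
For $J\sim\mathrm{Bin}(n,p)$ we have $\mathbb E(J)_i=(n)_ip^i$. So $\mathbb E\,h_d(J)$ is the Legendre polynomial of degree $d$ evaluated at $1-2p$. Its derivative in $p$ has modulus at most $d(d+1)$ on $[0,1]$.

Fix $\varepsilon\in(0,1)$ with $2(1-\varepsilon)\kappa>1$, and an integer $\ell\ge1$. Put
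$$\mu=4kn,\qquad \chi_j=(-1)^j\max\{0,\,1-|j-k|/\ell\}.$$
For $|j-k|\le\ell$, both coefficients of $H$ equal $(1+o(1))kn$. The second difference of $|\chi_j|$ has Euclidean norm $\sqrt6/\ell$. Hence eventually $\|(H-\mu)\chi\|_2\le\mu/\ell$.

Let $\chi'$ be the projection of $\chi$ onto the span of those $h_d$ with $|d(d+1)-\mu|\le\varepsilon\mu$. Then $\|\chi-\chi'\|_2\le\delta:=1/(\varepsilon\ell)$. So $f_j=\frac12+\chi'_j/(2+2\delta)$ defines a counting pipeline, and $k$ copies give advantage at least
$$\frac{2-1/\ell-2\delta}{2+2\delta}.$$

It remains to bound the unpoisoned advantage. Let $R(p)=\mathbb E\,\chi'_J$ for $J\sim\mathrm{Bin}(n,p)$. By (3), $\mathsf{Adv}_0(\mathcal T)\le\max_p|R'(p)|/n$. The sum of $2d+1$ over the retained $d$ is at most $4\mu$. Expanding $\chi'$ in the $h_d$ and using Cauchy–Schwarz and (4),
$$\mathsf{Adv}_0(\mathcal T)\le\frac{2\mu}n\,\|\chi\|_2\Big(\sum_{d\text{ retained}}\|h_d\|_2^{-2}\Big)^{1/2}\le32\sqrt{2\ell}\,k^{3/2}e^{-2(1-\varepsilon)kn/(n+1)}.$$
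By the choice of $\varepsilon$, this is eventually below $\alpha$. Let $\ell\to\infty$. ∎

**Corollary 8.** *If $k\le L/4$, then eventually $W_k(\alpha,n)\le\alpha^{0.03}$. If $(\frac12+\varepsilon)L\le k\le m$ for a fixed $\varepsilon>0$, then $W_k(\alpha,n)\to1$.*

*Proof.* $W_k$ is nondecreasing in $k$, because an adversary can draw additional poisons from $\mathcal D$. The first claim follows from Theorem 2, since $\frac14\ln48<0.968$. The second follows from Theorem 7. ∎

## VI. Discussion

**Selecting games.** Resilience under every i.i.d. distribution does protect against chosen records, but only against logarithmically many. If $\alpha=1/n$, then slightly more than $\frac12\ln n$ copies of one record can defeat the guarantee. If a contributor can submit that many records, $\mathsf{Pois}_k$ or $\mathsf{DPD}$ should be analyzed directly.

**Limitations.** The hypotheses bound the advantage of all adversaries, which a failed empirical attack does not establish. For arbitrary poisons, we locate the threshold only between $L/4$ and $L/2$. We do not claim that Corollary 3 is tight.

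## VII. Related Work

**Poisoning and privacy.** Tramèr et al. [2] and Chen et al. [3] amplify membership inference by poisoning. Mahloujifar et al. [4] do the same for property inference. Tramèr et al. also give a perfect attack on nearest-neighbor classifiers, and note that differential privacy survives poisoning. Desfontaines et al. [5] distinguish adversaries who know some records from those who influence them. To our knowledge, no earlier work determines the poisoned advantage that an unpoisoned guarantee allows.

**Signed mixtures.** A finite exchangeable distribution is a signed mixture of i.i.d. distributions. Janson [6] relates the size of the mixing measure to polarization constants. These results already give a loss exponential in $n$ when all background records are chosen. The inclusion–exclusion step in Lemma C is classical polarization, and part 2 of that lemma is a Markov-type inequality. Part 1 replaces $n$ by $\ln(1/\alpha)$, using the additional fact that a bias is bounded on every dataset.

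**Analytic techniques.** Moitra and Saks [7] and Polyanskiy, Suresh and Wu [8] use complex interpolation of generating functions for population recovery, and we borrow this idea. Pereira, Zhuang and Banchi [9] bound the distance between optical channels on Fock states from their distance on coherent states. Coherent states have Poisson photon counts, so their question is a quantum relative of the one in Section V. The link between Hahn and Legendre polynomials through the Bernstein basis is classical [10]. The contrast between Proposition 4 and Theorem 1 resembles that between unpredictability and indistinguishability under weak keys [11].

## Appendix: Deferred Proofs

### A. Analytic Lemmas

**Lemma A.** *Let $F$ be entire and $c>0$. Suppose that $|F(x)|\le\alpha$ and $|F(x+iy)|\le e^{cy^2}$ for all real $x,y$. Put $\tau=2\sqrt{cL}$. Then $|F(x+iy)|\le\alpha e^{\tau|y|}$ whenever $\tau|y|\le2L$.*

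*Proof.* Let $Y=\sqrt{L/c}=2L/\tau$. The function $F$ is bounded on the strip $0\le y\le Y$. Its modulus is at most $e^{-L}$ on the lower edge and $e^L$ on the upper edge. The three-lines theorem gives $\ln|F|\le-L+2Ly/Y$. The strip $-Y\le y\le0$ is symmetric. ∎

**Lemma B.** *Let $F(z)=az^{2k}+O(z^{2k+1})$ be entire, with $|F(z)|\le\alpha e^{\tau|\operatorname{Im}z|}$ on the circle $|z|=\pi k/\tau$. Then $|a|\le\alpha(e\tau/(\pi k))^{2k}$.*

*Proof.* The function $\ln|F(z)/z^{2k}|$ is subharmonic. The mean of $|\operatorname{Im}z|$ on the circle of radius $r$ is $2r/\pi$. With $r=\pi k/\tau$, this gives $\ln|a|\le\ln\alpha+2k-2k\ln r$. ∎

### B. The Reduction

**Lemma C.** *Let $g$ be a symmetric function of $m$ records with values in $[-1,1]$. Let $1\le k\le m$, $B\in(0,\infty]$, and $a=g(y_1,\dots,y_k,\mathcal D^{m-k})$. Suppose that $|g(\mathcal D'^{\,m})|\le\alpha$ for every $(B/m)$-contamination $\mathcal D'$ of $\mathcal D$ with $Q$ supported on $\{y_1,\dots,y_k\}$.*

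1. *If $k\le L$, then $\omega_k|a|\le\alpha\big(6(2+L/B)L/k\big)^k$.*
2. *If $B=\infty$, then $\omega_k|a|\le\alpha(6m/k)^k$.*

*Proof.* Consider the polynomial of degree at most $m$
$$\psi(t)=\sum_{I\subseteq[k]}(-1)^{k-|I|}\,g\Big(\Big(\mathcal D+\frac tm\sum_{i\in I}\delta_{y_i}\Big)^m\Big).$$
Expand it multilinearly. Inclusion–exclusion cancels every term that omits an index $i$. Writing $|j|=j_1+\dots+j_k$, we are left with
$$\psi(t)=\sum_{\substack{j_1,\dots,j_k\ge1\\|j|\le m}}\frac{\omega_{|j|}\,t^{|j|}}{j_1!\cdots j_k!}\;g(y_1^{j_1},\dots,y_k^{j_k},\mathcal D^{m-|j|}).$$
Thus $\psi(t)=\omega_kat^k+O(t^{k+1})$, and $|\psi(t)|\le e^{k|t|}$ for all complex $t$.

For $0\le t\le B/k$, each measure in the definition of $\psi$ is $1+t|I|/m$ times a permitted contamination. Hence
$$|\psi(t)|\le2^k\alpha(1+kt/m)^m\le2^k\alpha e^{kt}.\tag{5}$$

*Part 1.* If $k>2L/\pi$, the claimed bound is at least $\alpha12^k>1$ and there is nothing to prove. Otherwise put $\eta=L/B$ and
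$$F(z)=2^{-k}e^{-(1+\eta)kz^2}\psi(z^2).$$
For real $x$ with $x^2\le B/k$, (5) gives $|F(x)|\le\alpha$. For other real $x$, we have $|F(x)|\le e^{-\eta kx^2}\le e^{-L}=\alpha$. For $z=x+iy$,
$$|F(z)|\le e^{k(x^2+y^2)-(1+\eta)k(x^2-y^2)}\le e^{(2+\eta)ky^2}.$$
Lemma A applies with $\tau^2=4(2+\eta)kL$. Since $\pi k\le2L$, its conclusion covers the circle in Lemma B. Therefore
$$2^{-k}\omega_k|a|\le\alpha\Big(\frac{4e^2(2+\eta)L}{\pi^2k}\Big)^k.$$
The claim follows from $8e^2/\pi^2<6$.

*Part 2.* Take $F(z)=2^{-k}\cos^{2m}(z)\,\psi(\frac mk\tan^2z)$. This is a trigonometric polynomial of degree at most $2m$. By the first inequality in (5), it is bounded by $\alpha$ on the real line. The maximum principle then gives $|F(z)|\le\alpha e^{2m|\operatorname{Im}z|}$. Its expansion at 0 begins with $2^{-k}(m/k)^k\omega_ka\,z^{2k}$. Apply Lemma B with $\tau=2m$. ∎

*Proof of Theorem 2 and the upper bound in Theorem 1.* Apply Lemma C to the bias of the adversary, using (1) and (2). Part 1 with $B=L$ gives the constant 18, and with $B=\infty$ it gives 12. For Theorem 1, take $B=\infty$, and use part 1 if $L\le m$ and part 2 otherwise. Finally, $e^{k^2/m}\le e^k$ and $12e<33$. ∎

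*Proof of Corollary 3.* For $\mathsf{MI}$, define $g$ as before, now averaged over $z_0,z_1\sim\mathcal D$. Let $\mathcal D'$ be an $(L/m)$-contamination of $\mathcal D$, so that $\mathcal D\le2\mathcal D'$ pointwise. Let $\nu_z$ be the law of the model trained on $z$ and a background from $\mathcal D'$, and let $\bar\nu=\mathbb E_{z\sim\mathcal D'}\nu_z$. Then
$$|g(\mathcal D'^{\,m})|\le\mathbb E_{z_0,z_1\sim\mathcal D}\mathrm{TV}(\nu_{z_0},\nu_{z_1})\le2\,\mathbb E_{z\sim\mathcal D}\mathrm{TV}(\nu_z,\bar\nu)\le4\,\mathbb E_{z\sim\mathcal D'}\mathrm{TV}(\nu_z,\bar\nu).$$
The last expectation is the optimal $\mathsf{MI}$ advantage under $\mathcal D'$, so the right side is at most $\alpha$. Apply Lemma C with $B=L$.

For property inference, add a symbol $*$ to the domain. Let $g$ be the bias of the adversary on $n$ records when each $*$ is replaced by a fresh draw from $\mathcal D_b$. Apply Lemma C with $n$ in place of $m$, with $\mathcal D=\delta_*$, and with $B=L$. ∎

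*Proof of Proposition 4.* Let $g\ge0$ be the success probability given the background. Take $\mathcal D'=(1-k/m)\mathcal D+\frac1m\sum_i\delta_{y_i}$. Keeping one term of the multilinear expansion gives
$$\gamma\ge g(\mathcal D'^{\,m})\ge\omega_k(1-k/m)^{m-k}\,g(y_1,\dots,y_k,\mathcal D^{m-k}).$$
With $0^0=1$, the coefficient equals $\prod_{N=m-k+1}^m(1-1/N)^{N-1}\ge e^{-k}$. ∎

### C. The Matching Pipeline

**Lemma D.** *Let $1\le d\le M<m$ be integers, and put*
$$\xi=\frac{d^2}M,\qquad\gamma=1-\frac Mm,\qquad K=\frac\xi2+\frac{\xi^2}{5M}.$$
*Suppose that $K+\ln(8/\gamma^2)\le L$, and let $k\ge1$ satisfy $4k-2\le\xi$. There is a counting pipeline with $\mathsf{Adv}_0(\mathcal T)\le\alpha$ against which $k$ copies give advantage*
$$\alpha\,\frac{(M)_k}{(m)_k}\prod_{j<k}r_j,\qquad\text{where}\quad r_j\ge\rho_j:=\exp\Big(2\operatorname{arcosh}\sqrt{\tfrac{\xi}{4j+2}}\Big)\ge\frac\xi{4j+2}.$$
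*Moreover, with $A_j=(M-j)(j+\frac12)$ and $C_j=j(M-j+\frac12)$,*
$$A_j(1+r_j)+C_j(1+1/r_{j-1})=d^2,\tag{6}$$
*where the second term is absent for $j=0$.*

*Proof.* Let $q$ be the shifted Chebyshev polynomial of degree $d$, defined by $q(\sin^2w)=\cos(2dw)$. Write
$$q(p)=\sum_{j=0}^Ma_j\binom Mjp^j(1-p)^{M-j}.$$

*Upper bound on the coefficients.* Every complex $u\ne-1$ equals $\tan^2w$ for some $w$. Let $y=|\operatorname{Im}w|$. Then $1+|u|=\cosh(2y)/|\cos w|^2$, so
$$\Big|\sum_j\binom Mja_ju^j\Big|=\frac{|\cos2dw|}{|\cos w|^{2M}}\le\frac{e^{2dy}}{\cosh^M(2y)}(1+|u|)^M\le e^K(1+|u|)^M.$$
The last step uses, for $s=d/M\le1$,
$$\sup_t\,(st-\ln\cosh t)=\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}\le\frac{s^2}2+\frac{s^4}5.$$
Cauchy's estimate on $|u|=p/(1-p)$ gives $|a_j|\Pr[\mathrm{Bin}(M,p)=j]\le e^K$. By continuity this holds for all $p\in[0,1]$.

Take $p=j/M$. Then $j$ is a mode of the binomial, and by Markov's inequality $\{0,\dots,2j\}$ has probability at least $\frac12$. Hence $|a_j|\le(4j+2)e^K$.

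*The pipeline.* Put $b_j=a_j(M)_j/(m)_j$ for $j\le M$, and $b_j=0$ otherwise. Then
$$\sum_j|b_j|\le4e^K\sum_{j\ge0}(j+1)(1-\gamma)^j=\frac{4e^K}{\gamma^2}\le\frac1{2\alpha}.$$
So $f_j=\frac12+\alpha\sum_{i<j}b_i$ lies in $[0,1]$ and defines a counting pipeline. For $J\sim\mathrm{Bin}(m,p)$ we have $\mathbb E\,b_J=(1-p)^{m-M}q(p)\in[-1,1]$. Thus (3) gives $\mathsf{Adv}_0(\mathcal T)\le\alpha$, while $k$ copies give advantage $\alpha|b_k|$.

*Lower bound on the coefficients.* Differentiate
$$\cos2dw=\sum_j\binom Mja_j\sin^{2j}w\,\cos^{2M-2j}w$$
twice and compare coefficients. For $j<M$ this gives
$$A_j(a_{j+1}-a_j)+C_j(a_{j-1}-a_j)=-d^2a_j,\qquad a_0=1.$$
With $r_j=-a_{j+1}/a_j$, this is (6), provided that $a_0,\dots,a_j$ are nonzero.

For $j<k$, the numbers $\rho_j\ge1$ decrease in $j$ and satisfy
$$M(j+\tfrac12)(1+\rho_j)+M(j+\tfrac12)(1+1/\rho_j)=d^2.$$
In particular $4\rho_j\ge\xi/(j+\frac12)$. Also $0<A_j\le M(j+\frac12)$ and $C_j\le M(j+\frac12)$.

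Comparing with (6) gives $r_0\ge\rho_0$. It also shows that $r_{j-1}\ge\rho_{j-1}\ge\rho_j$ implies $r_j\ge\rho_j$. By induction, $a_0,\dots,a_k$ are nonzero and $r_j\ge\rho_j$ for all $j<k$. Finally, $|a_k|=\prod_{j<k}r_j$. ∎

*Proof of the lower bound in Theorem 1.* If $k\ge\Lambda/64$, use the algorithm that releases its dataset with probability $\alpha$ and nothing otherwise. Its poisoned advantage is $\alpha$.

Otherwise $\Lambda>64$. Apply Lemma D with $M=\lfloor m/2\rfloor\ge m/3$ and $d=\lfloor\sqrt{M\Lambda/3}\rfloor\le M$. Then $\Lambda/4\le\xi\le\Lambda/3$, $\gamma\ge\frac12$, and $K\le0.7\xi\le L/4$, so the hypotheses hold. Each $r_j$ is at least $\Lambda/(16k)$. Also $(M)_k/(m)_k\ge((M-k)/m)^k\ge4^{-k}$. The advantage is therefore at least $\alpha(\Lambda/(64k))^k$. ∎

### D. The Separations

*Proof of Theorem 5.* For part 1, take a record $y$ with $\mathcal D(y)=0$. Let $\mathcal T$ report whether $y$ occurs at least twice. Without poisons the output is constant. With poison $y$ and challenges $z_0=y\ne z_1$, it reveals $b$.

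For part 2, let $X$ be a large finite set. The domain consists of $X$, a record $z^*$, and a record $\langle Y\rangle$ for each $(m-1)$-element subset $Y\subseteq X$. Let $\mathcal T$ output 1 on datasets of the form $Y\cup\{\langle Y\rangle,z^*\}$, and 0 on all others.

Fix a challenge and a distribution $\mathcal D$. If the challenge is $\langle Y\rangle$, output 1 requires the background to consist of $m$ specified distinct records. By the AM–GM inequality, this has probability at most $m!/m^m$. For any other challenge, the background must consist of some $\langle Y\rangle$ and $m-1$ distinct records determined by it. This has probability at most
$$m!\sum_Y\mathcal D(\langle Y\rangle)\,(m-1)^{-(m-1)}\le\frac{m!}{(m-1)^{m-1}}.$$
This proves the bound on $\mathsf{Adv}_0(\mathcal T)$.

Now let $\mathcal D$ be uniform on $X$, and take $z_0=z^*$ and $z_1\in X$. For $X$ large enough, the $m-1$ records of $S$ are distinct with probability at least $1-\varepsilon$. The poison $\langle S\rangle$ then makes the output reveal $b$. ∎
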